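\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\sko}{\mathcal{S}}
\newcommand{\door}{\mathsf{door}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\tp}{\mathsf{top}}

\title{Faster Exact Skorokhod Distances\\ between High-Dimensional Polygonal Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Skorokhod distance} compares two traces while charging both for errors in
value and for distortions of time. Majumdar and Prabhu showed that it is computable
in polynomial time for polygonal traces in $\R^n$ under the $L_1$, $L_2$ and $L_\infty$
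norms. For traces with at most $m$ segments, the known exact algorithms for $L_1$ and
$L_\infty$ take about $m^2n$ steps or more when the dimension is large.

We improve this by a polynomial factor whenever $n$ is polynomial in $m$. Our
algorithms are deterministic and run on the real RAM. For $L_\infty$ we compute the
exact distance in time $\Ot(m^2+nm^{2-\gamma})$, for a very small absolute constant
$\gamma>0$. Thus, up to logarithmic factors, traces of dimension $m^\gamma$ are handled
as fast as the best algorithms handle scalar traces. For $L_1$ and every
$\varepsilon>0$ the time is $\Ot(m^2n^\varepsilon+nm^{2-\gamma_\varepsilon})$ for some
$\gamma_\varepsilon>0$. The same bounds hold for the continuous Fr\'echet distance.
The proofs build on the thin matrix products of Alman and Vassilevska Williams.
\end{abstract}

\section{Introduction}

A model of a hybrid system and its implementation seldom produce the same trace. Even
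when they pass through almost the same values, they do so at slightly different
moments. The Skorokhod distance tolerates both kinds of deviation. For traces $x,y$
with values in $\R^n$ and a norm $\chi$, it is the infimum of
\[
\max\Big(\sup_t|r(t)-t|,\ \sup_t\|x(t)-y(r(t))\|_\chi\Big)
\]
over the increasing bijections $r$ between the two time domains. It has been used for
conformance testing~\cite{DMP15}. There, $n$ is the number of observed signals, and it
is natural to regard it as part of the input.

Majumdar and Prabhu~\cite{MP15} gave the first exact algorithm for polygonal traces.
For traces with $m_x$ and $m_y$ segments, their main theorem gives the running time
\[
O\Big((m_x^2m_y+m_xm_y^2)\big(P+\log(m_xm_y)\big)+m_xm_yH\Big).
\]
Here $P$ is $n$ for $L_2$, and the cost of a linear program of size $O(n)$ for $L_1$
and $L_\infty$; and $H$ is $n^2$ for $L_1$ and $n$ otherwise. They also note that
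parametric search makes the dependence on $m=\max(m_x,m_y)$ nearly quadratic. With
standard refinements this gives $\Ot(m^2n)$, where $\Ot$ hides a fixed power of
$\log(mn)$. To our knowledge no polynomially better bound was known for $L_1$ or
$L_\infty$. The obstacle is that each of the $m^2$ pairs of a vertex and a segment
poses its own $n$-dimensional problem.

\smallskip\noindent\textbf{Our Contributions.}
We show that these problems can share almost all of their work.
Theorem~\ref{thm:main} gives deterministic real-RAM algorithms for the exact Skorokhod
distance, and for the continuous Fr\'echet distance, with the following running times.
\begin{center}
\begin{tabular}{lll}
norm & every $n$ & moderate $n$\\\hline
$L_\infty$, $L_2$\rule{0pt}{2.8ex} & $\Ot(m^2+nm^{2-\gamma})$ & $\Ot(m^2)$ for $n\le m^{\gamma}$\\
$L_1$ & $\Ot(m^2n^{\varepsilon}+nm^{2-\gamma_\varepsilon})$ &
$\Ot(m^2n^\varepsilon)$ for $n\le m^{\gamma_\varepsilon}$
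\end{tabular}
\end{center}
Here $\varepsilon>0$ is arbitrary, and $\gamma,\gamma_\varepsilon>0$ are constants.
In particular, the case $n=m$ takes truly subcubic time for all three norms. The $L_2$
bound is a routine use of matrix multiplication, included for completeness. The
constants $\gamma,\gamma_\varepsilon$ are tiny, the algorithms are not practical, and
we gain nothing when $n$ is constant.

For $L_1$, we give random access to the linear pieces of every vertex-to-segment
distance function without constructing these functions. For $L_\infty$ we remove the
remaining factor $n^\varepsilon$ by never computing the free space on the cell
boundaries at all. We ask only whether a segment can visit the neighborhoods of $\ell$
consecutive vertices in order. For each $\ell$, there are $\ell$ times more such
questions than we can afford to tabulate, but the algorithm can spend time $\ell$ on
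each one that it asks. We give a data structure with this trade-off at every scale
$\ell$. A separate argument searches the $O(m^3n^2)$ candidate values of the distance
within the same time bound.

\smallskip\noindent\textbf{Related Work.}
The free space method is due to Alt and Godau~\cite{AG95}. In constant dimension their
$O(m^2\log m)$ bound for the Fr\'echet distance was improved in~\cite{BBMM17,CH25}, and
then by Chan and Hair~\cite{ChH26} to $m^2(\log\log m)^{O(1)}/\log^2m$, using
randomization. In variable dimension, Buchin et al.~\cite{BBLMM16} obtain
$O(m^2(n+\log^2m))$ for $L_2$. They also treat $L_1$ and $L_\infty$, at a cost per cell
that is at least linear in $n$. Constant-factor approximation is possible in strongly
subquadratic time; see~\cite{HO26,HWZ26} for recent results.

For exact computation, quadratic time is the natural target. Under the Strong
Exponential Time Hypothesis, no word-RAM algorithm computes the Fr\'echet distance in
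time $m^{2-\Omega(1)}$~\cite{Bri14}, even for $n=1$~\cite{BOS19}. This carries over to
the Skorokhod distance by making the time domain short.

Our algebraic tool comes from the refutation of the 3SUM and APSP hypotheses by Alman
and Vassilevska Williams~\cite{AV26}; see also~\cite{KL26,Uzn26}. Starting from an
identity of Sch\"onhage~\cite{Sch81}, they preprocess two thin matrices in less time
than it takes to write down their product, and then answer queries for its entries.
In~\cite[Theorem~3]{AV26} the query time is a power of the inner dimension. We need it
to be a power of the \emph{saving}, however small the saving is, and we obtain this by
applying their construction recursively. Splitting a comparison matrix into a low-rank
part and a sparse part goes back to Matou\v{s}ek~\cite{Mat91} and Chan~\cite{Cha10}.
Selecting among real numbers through comparison counts follows Chan, Vassilevska
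Williams and Xu~\cite{CVX22}, whose method was derandomized for $(\min,+)$ products
in~\cite{EZ26}.

\smallskip\noindent\textbf{Outline of the Paper.}
Sections~\ref{sec:traces} and~\ref{sec:chains} define the distance and restate it in
combinatorial terms. Section~\ref{sec:algo} gives decision and value algorithms that
assume certain geometric primitives, and Section~\ref{sec:prim} implements these for
each norm. Section~\ref{sec:final} assembles the main theorem, and
Section~\ref{sec:concl} lists open questions. The appendix proves the three results
on matrices that the primitives use.

\section{Traces and the Skorokhod Distance}\label{sec:traces}

Let $x$ be the trace that takes the values $p_0,\dots,p_{m_x}\in\R^n$ at times
$s_0<\dots<s_{m_x}$ and is affine in between. Likewise, let $y$ take the values
$q_0,\dots,q_{m_y}$ at times $t_0<\dots<t_{m_y}$. We write $v_j=q_{j+1}-q_j$,
$m=\max(m_x,m_y)$, $m_0=\min(m_x,m_y)$ and $[K]=\{1,\dots,K\}$. We assume $m\ge2$.

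\begin{definition}[Skorokhod distance]
For a norm $\chi$ on $\R^n$,
\[
\sko_\chi(x,y)=\inf_r\ \sup_t\ \max\big(|r(t)-t|,\ \|x(t)-y(r(t))\|_\chi\big),
\]
where $r$ ranges over the increasing bijections $[s_0,s_{m_x}]\to[t_0,t_{m_y}]$. We
denote this number by $\delta^*$. A \emph{decision} is a test of $\delta^*\le\delta$
for a given $\delta$.
\end{definition}

\noindent\textbf{Model of Computation.}
We use the real RAM with the four arithmetic operations and comparisons, and with
square roots for $L_2$. Indices have $O(\log(mn))$ bits. We never round a real number
or pack several values into one.

\section{From Skorokhod Distances to Chains of Moves}\label{sec:chains}

Equip $\R^n\times\R$ with the norm $\|(z,t)\|=\max(\|z\|_\chi,|t|)$. Let $\bar x$ and
$\bar y$ be the polygonal curves with $\bar x(i)=(p_i,s_i)$ and $\bar y(j)=(q_j,t_j)$.
A point $(\xi,\zeta)\in[0,m_x]\times[0,m_y]$ is \emph{free} for $\delta$ if
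$\|\bar x(\xi)-\bar y(\zeta)\|\le\delta$. \emph{Cell} $(i,j)$ is the square
$[i,i+1]\times[j,j+1]$. The free points of a cell form a convex set.

\begin{proposition}[{\cite[Sections~3 and~4]{MP15}}, after~\cite{AG95}]\label{prop:free}
We have $\delta^*\le\delta$ iff there is a continuous path of free points from $(0,0)$
to $(m_x,m_y)$ that is non-decreasing in both coordinates.
\end{proposition}

Without the time coordinate, this is the usual characterization of the Fr\'echet
distance. Everything below remains valid when that coordinate is omitted.

\begin{definition}[Doors, moves and chains]
For vertex $i$ of $x$ and segment $j$ of $y$, let
$f_{ij}(\lambda)=\|q_j+\lambda v_j-p_i\|_\chi$ and
\[
\door_j(i)=\{\lambda\in[0,1]: f_{ij}(\lambda)\le\delta,\
|t_j+\lambda(t_{j+1}-t_j)-s_i|\le\delta\}.
\]
A non-empty door is an interval $[\lo_j(i),\hi_j(i)]$. For $i\le i'$, the predicate
$\pass_j(i,i')$ says that there are $\lambda_i\le\dots\le\lambda_{i'}$ with
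$\lambda_h\in\door_j(h)$ for all $h$. There is a \emph{horizontal move} from cell
$(i,j)$ to cell $(i',j)$ if $i<i'$ and $\pass_j(i+1,i')$ holds. \emph{Vertical moves}
are defined by exchanging $x$ and $y$. A \emph{chain} is a possibly empty sequence of
moves that starts at cell $(0,0)$ and alternates between the two directions.
\end{definition}

We describe all constructions for vertices of $x$ and segments of $y$; each is also
carried out with the roles exchanged. Taking $\lambda_{h'}=\max_{i\le h\le h'}\lo_j(h)$
shows that
\begin{equation}\label{eq:pass}
\pass_j(i,i')\iff\text{doors $i,\dots,i'$ are non-empty and }
\lo_j(h)\le\hi_j(h')\text{ for }i\le h\le h'\le i'.
\end{equation}
In particular, $\pass_j$ is inherited by subranges. Let $\delta_0$ be the least
$\delta$ for which both $(0,0)$ and $(m_x,m_y)$ are free.

\begin{lemma}\label{lem:chain}
We have $\delta^*\le\delta$ iff $\delta\ge\delta_0$ and some chain ends at cell
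$(m_x-1,m_y-1)$.
\end{lemma}
\begin{proof}
Take a path as in Proposition~\ref{prop:free}. For each interior grid line choose a
moment at which the path is on that line, and sort these moments, breaking ties
arbitrarily. This gives a sequence of steps to the right and upwards from the first
cell to the last. The point chosen for a step lies on the edge between its two cells.
By monotonicity, each maximal sequence of steps in one direction is a move.

Conversely, take a chain. List $(0,0)$, then the points on cell edges that witness its
moves, and then $(m_x,m_y)$. Consecutive points are free and lie in a common cell. They
are ordered in both coordinates: within a move by the definition of $\pass$, and at a
turn because they go from a left edge to a top edge, or from a bottom edge to a right
edge. By convexity we can join them by free segments.
\end{proof}

\section{Computation of the Distance from Geometric Primitives}\label{sec:algo}

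\subsection{Algorithm for the Decision Problem}

\begin{proposition}[The decision problem]\label{prop:decide}
Fix $\delta\ge\delta_0$. If all doors are known, a decision takes $O(m_xm_y)$ time. If
instead every $\pass_j(i,i')$ can be evaluated in time $\Ot(i'-i+1)$, a decision takes
$\Ot(m_xm_y)$ time.
\end{proposition}
\begin{proof}
Call a cell an \emph{h-cell} if a chain ends there with a horizontal move, and a
\emph{v-cell} if a chain ends there with a vertical move. Cell $(0,0)$ counts as both.
Since $\pass_j$ is inherited by subranges, a cell $(i,j)\ne(0,0)$ is an h-cell iff
there is a v-cell $(a,j)$ with $a<i$, and $\pass_j(a+1,i)$ holds for the largest such
$a$. The rule for v-cells is symmetric. We classify the cells in lexicographic order,
remembering the latest v-cell of each row and the latest h-cell of each column.

The tests in row $j$ form batches. In a batch, $a$ is fixed and $i$ takes the values
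$a+1,\dots,a+\ell$ in turn. The lengths $\ell$ are not known in advance, but they sum
to at most $m_x$. If the doors are known, each test takes constant time by
\eqref{eq:pass}, using a running maximum of the lower endpoints.

Otherwise we look ahead. Whenever $i-a$ is a power of two, we use binary search to
determine $\pass_j(a+1,i')$ for all $i'$ with $i\le i'<\min(m_x,\,a+2(i-a))$. This
costs $\Ot(i-a)$ and answers all tests before the next power of two. So a batch costs
$\Ot(\ell)$ and a row costs $\Ot(m_x)$. Columns are treated in the same way.
\end{proof}

\subsection{Algorithms for the Value}

We give two ways to pass from decisions to the value. The first is Megiddo's
parametric search~\cite{Meg83}, used as in~\cite{AG95}.

\begin{definition}[Door primitive]\label{def:door}
A \emph{door primitive of cost $H\ge1$} takes $\Ot(m_xm_yH)$ preprocessing time. Then,
given $i,j,\delta$, it describes $\{\lambda\in[0,1]:f_{ij}(\lambda)\le\delta\}$ in time
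$\Ot(H)$, either as empty or as the intersection of $[0,1]$ with $O(H)$ intervals. We
require two further properties.
\begin{enumerate}
\item It branches on $\delta$ only by comparing $\delta$ with numbers, in $\Ot(1)$
rounds. The numbers in a round depend on $\delta$ only through earlier outcomes.
\item Given the outcomes, the endpoints are explicit functions of $\delta$. For any two
endpoints on the same segment, one can find in constant time $O(1)$ \emph{thresholds}
between which their order does not change. Here $0$, $1$ and the endpoints of the time
constraints also count as endpoints.
\end{enumerate}
\end{definition}

\begin{proposition}[The value from doors]\label{prop:param}
Given $\delta_0$ and a door primitive of cost $H$, we can compute $\delta^*$ in time
$\Ot(m_xm_yH)$.
\end{proposition}
\begin{proof}
A decision takes $\Ot(m_xm_yH)$ time by Proposition~\ref{prop:decide}. If
$\delta^*\le\delta_0$, return $\delta_0$. Otherwise maintain numbers
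$\delta^-<\delta^*\le\delta^+$, starting with $\delta_0$ and $\infty$.

For an unspecified $\delta\in(\delta^-,\delta^+)$, run the primitive on all pairs in
parallel. Then sort the endpoints on each segment by a sorting network of
polylogarithmic depth~\cite{Bat68}. There are $\Ot(1)$ rounds, each with
$\Ot(m_xm_yH)$ thresholds. In each round we sort the thresholds and use $\Ot(1)$
decisions to shrink $(\delta^-,\delta^+)$ until it contains none of them. This fixes
the outcomes of the round.

At the end, \eqref{eq:pass} and Lemma~\ref{lem:chain} show that the decision is the
same for all $\delta\in(\delta^-,\delta^+)$. So this open interval does not contain
$\delta^*$, and $\delta^*=\delta^+$.
\end{proof}

The second way needs no doors. It uses the following standard lemma.

\begin{lemma}[Searching sorted lists]\label{lem:lists}
Consider $P$ sorted lists of total length $N\ge2$, and a predicate on their values that
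changes at most once, from false to true, as the value grows. The position of the
change in every list can be found with $O(\log N)$ evaluations of the predicate and
$O(P\log N)$ list accesses and other steps.
\end{lemma}
\begin{proof}
Take the middle element of the unresolved part of each list, weighted by the length of
that part. Evaluate the predicate at the weighted median. Lists with at least half of
the total weight then lose at least half of their unresolved elements. Repeat.
\end{proof}

Searching sorted matrices goes back to~\cite{FJ84}, and the use of sorted blocks along
a staircase follows~\cite{GP18}.

\begin{proposition}[The value from sorted blocks]\label{prop:blocks}
Suppose that $\delta^*$ is an entry of one of $P$ matrices of size $m'\times m'$. Assume
that their rows and columns are non-decreasing and that each entry is computable in
constant time. Let $g$ divide $m'$, and cut the matrices into $g\times g$ blocks.
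Suppose that the entry of any given rank within any block can be found in time $Q\ge1$.
Then $\delta^*$ can be computed with $O(\log(Pm'))$ decisions and
$O(PQ(m'/g)\log(Pm'))$ further time.
\end{proposition}
\begin{proof}
In each row of blocks, the block minima form a sorted list, and so do the block maxima.
Apply Lemma~\ref{lem:lists} to these $2Pm'/g$ lists, with the decision as predicate.
Call a block \emph{mixed} if its minimum is less than $\delta^*$ and its maximum is
not. In each row of blocks the mixed ones form a range, which we now know.

The maximum of block $(a,b)$ is at most the minimum of block $(a+c,b+c)$ for $c\ge1$.
So each diagonal has at most one mixed block, and there are at most $2Pm'/g$ in all.
Apply Lemma~\ref{lem:lists} again, to the sorted contents of the mixed blocks. A block
that contains $\delta^*$ is mixed or has minimum $\delta^*$. Hence $\delta^*$ is the
least value with a positive decision in the lists of the two searches.
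\end{proof}

\section{Computing the Geometric Primitives}\label{sec:prim}

\subsection{Matrices of Small Width}

A real matrix with row set $I$ and column set $J$ has \emph{width} $D$ if it is given
as the product of an $|I|\times D$ matrix and a $D\times|J|$ matrix. Widths add under
sums, multiply under the entrywise product $\circ$, and are unchanged by scaling
columns. In each case the new factors are computed in time linear in their size.

The next three propositions are proved in the appendix. In their statements, $\Ot$
hides a fixed power of the logarithm of the parameters. In our applications these
parameters are polynomial in $mn$.

\begin{proposition}[Entries]\label{prop:entry}
For every $\eta\in(0,1]$ there is a constant $C$ such that, for every $S\ge1$, a matrix
of width $D$ can be preprocessed in time
$\Ot\big(|I||J|/S+(|I|+|J|)(DS)^C\big)$ so that any entry can be found in time
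$\Ot(S^\eta)$.
\end{proposition}

\begin{proposition}[Signs]\label{prop:sign}
For every $d$ there is a constant $c$ with the following property. Given $T$ matrices
of width at most $d$ and an integer $\rho\ge2$, in time
$\Ot\big(T|I||J|/\rho+T(|I|+|J|)\rho^c\big)$ we can compute
\begin{itemize}
\item a sorted list of at most $T|I||J|/\rho$ \emph{exceptional} positions, and
\item for each given matrix $A$, two matrices of width at most $\rho^c$ that agree with
the $0/1$ matrices $[A>0]$ and $[A\ge0]$ at all other positions.
\end{itemize}
\end{proposition}

\begin{proposition}[Lines]\label{prop:lines}
For every $\eta\in(0,1]$ there is a constant $C$ with the following property. Associate
with each $(i,j)\in I\times J$ the $K\ge2$ lines
$\lambda\mapsto A_k[i,j]+\lambda w_{jk}$, $k\in[K]$, where each $A_k$ has width at most
$2$ and the slopes do not depend on $i$. Let $\tp_r^{ij}(\lambda)$ be the sum of the $r$
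largest of their values at $\lambda$. There are sorted lists $\Lambda_{ij}$ of $O(K^2)$
numbers, beginning with $0$ and ending with $1$, such that every $\tp^{ij}_r$ is affine
between consecutive members of $\Lambda_{ij}$. After
$\Ot\big(|I||J|+(|I|+|J|)K^C\big)$ preprocessing time, we can find in time
$\Ot(K^\eta)$ the member of $\Lambda_{ij}$ of any given rank, and the value
$\tp^{ij}_r(\lambda)$ for any given $r$ and $\lambda\in[0,1]$.
\end{proposition}

\subsection{$L_1$-norm}

The construction for $L_1$ also applies to $L_\infty$, where we use it for large $n$.

\begin{proposition}[Doors: $L_1$ and $L_\infty$]\label{prop:Lone}
For every $\varepsilon>0$ there is $\gamma_\varepsilon>0$ such that $L_1$ and
$L_\infty$ have door primitives of cost $O(n^\varepsilon+n/m_0^{\gamma_\varepsilon})$.
\end{proposition}
\begin{proof}
We may assume $\varepsilon\le1/2$. Let $C$ be the constant of
Proposition~\ref{prop:lines} for $\eta=\varepsilon$, and put
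$b=\min(n,\lfloor m_0^{1/C}\rfloor)$. Split the coordinates into $G=\lceil n/b\rceil$
groups of size $b$, adding zero coordinates if needed. For each group, apply
Proposition~\ref{prop:lines} to the $2b$ lines $\pm(q_{jk}-p_{ik}+\lambda v_{jk})$ with
$k$ in the group. Since $b^C\le m_0$, this takes $\Ot(Gm_xm_y)$ time in total. The
$L_1$ norm over the group is $\tp^{ij}_b$, and the $L_\infty$ norm is $\tp^{ij}_1$. Put
\[
H=Gb^\varepsilon\le 2n/b^{1-\varepsilon}=O\big(n^\varepsilon+n/m_0^{1/(2C)}\big).
\]

Consider $L_1$, and fix $i,j$. The convex function $f=f_{ij}$ is the sum of the $G$
group functions. It is affine between consecutive members of the union $\Lambda$ of
their $G$ lists. In time $\Ot(H)$ we can evaluate $f$, or find the next larger or
smaller member of $\Lambda$ by a binary search in each list. We apply
Lemma~\ref{lem:lists} to the $G$ lists three times.
\begin{enumerate}
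\item Find the least $\lambda_0\in\Lambda$ such that $\lambda_0=1$ or the slope of $f$
just to the right of $\lambda_0$ is non-negative. It minimizes $f$ on $[0,1]$. If
$f(\lambda_0)>\delta$, report the empty set.
\item Otherwise, find the least $\lambda\in\Lambda$ with $\lambda\ge\lambda_0$ or
$f(\lambda)\le\delta$. If $\lambda=0$, the left endpoint is $0$. If not, the next
smaller member $\lambda'$ has $f(\lambda')>\delta\ge f(\lambda)$, and linear
interpolation gives the left endpoint.
\item Find the right endpoint symmetrically.
\end{enumerate}
The predicates are monotone by convexity, so this takes $\Ot(H)$ time. We compare
$\delta$ only with $\Ot(1)$ values of $f$. All endpoints are affine in $\delta$, so two
of them have at most one threshold.

For $L_\infty$, run the same procedure on each group function separately and in
parallel, and return the $G$ intervals.
\end{proof}

\subsection{$L_2$-norm}

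Coppersmith~\cite{Cop82} showed that an $N\times D$ matrix and a $D\times N$ matrix with
$D\le N^{0.1}$ can be multiplied with $N^2(\log N)^{O(1)}$ arithmetic operations; see
also the exposition in~\cite{Wil18}.

\begin{proposition}[Doors: $L_2$]\label{prop:Ltwo}
The norm $L_2$ has a door primitive of cost $O(1+n/m_0^{0.1})$.
\end{proposition}
\begin{proof}
Compute all inner products $\langle p_i,q_j\rangle$, using blocks of $m_0$ vertices and
$\lfloor m_0^{0.1}\rfloor$ coordinates. Also compute the $O(m)$ inner products of equal
or consecutive vertices of one trace. The coefficients of each quadratic $f_{ij}^2$ are
then available in constant time. One comparison of $\delta$ with $\min_{\R}f_{ij}$ and
the quadratic formula give the interval; if $v_j=0$, it is empty or $[0,1]$.

Every endpoint other than $0$ and $1$ is a continuous branch of the solutions of
$\phi(\lambda)=\delta^2$ for a non-constant quadratic $\phi$. This includes the time
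constraints. Branches of different quadratics $\phi,\phi'$ meet only at the at most two
points where $\phi=\phi'$. The two branches of one quadratic meet only at its minimum.
A branch meets $0$ or $1$ only if $\delta^2\in\{\phi(0),\phi(1)\}$. This gives the
thresholds.
\end{proof}

\subsection{$L_\infty$-norm}

If $v_j=(1,\dots,1)$, the lower endpoint of a door involves $\max_k(p_{ik}-q_{jk})$. So
computing all doors resembles a $(\max,+)$ product of inner dimension $n$. We avoid
this computation.

A door is defined by $2n+4$ inequalities of the form
\[
a_{ik}+\lambda c_{jk}\le u_{jk},\qquad k\in[2n+4].
\]
Each coordinate, including time, gives two. For a coordinate with values $p,q,v$ and a
sign $s=\pm1$, we have $(a,c,u)=(-sp,\ sv,\ \delta-sq)$. The constraints
$0\le\lambda\le1$ have $(a,c,u)=(0,-1,0)$ and $(0,1,1)$. For vertices $h,h'$, define the
\emph{tests}
\begin{align}
&\frac{u_{jk}-a_{hk}}{c_{jk}}-\frac{u_{jl}-a_{h'l}}{c_{jl}}
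&&\text{if }c_{jk}<0<c_{jl},\label{eq:t1}\\
&a_{hk}-u_{jk}&&\text{if }c_{jk}=0.\label{eq:t2}
\end{align}
A test has value $0$ when its side condition fails. The first fraction in
\eqref{eq:t1} is a lower bound on $\lambda_h$, and the second is an upper bound on
$\lambda_{h'}$. So by \eqref{eq:pass}, $\pass_j(i,i')$ holds iff no test with
$i\le h\le h'\le i'$ is positive.

\begin{proposition}[Evaluating $\pass$: $L_\infty$]\label{prop:pass}
There is a constant $C$ such that, for any fixed $\delta$ and after $\Ot(m^2+mn^C)$
preprocessing time, every $\pass_j(i,i')$ can be evaluated in time $\Ot(i'-i+1)$.
\end{proposition}
\begin{proof}
\emph{Short ranges.} We build one structure for each power of two $\ell\le2n$. Let $I$
be the set of ranges $[i,i']$ of at most $\ell$ vertices, and let $J$ be the set of
segments. Then $|I||J|=O(m^2\ell)$. Write $h=\min(i+e,i')$ and $h'=\min(i+e',i')$, with
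offsets $0\le e\le e'<\ell$. For fixed $e,e',k,l$, a test is the inner product of
$(1,a_{hk},a_{h'l})$ with a vector that depends only on $j$. The tests thus form
$T=\Theta(\ell^2n^2)$ matrices of width $3$ over $I\times J$.

Apply Proposition~\ref{prop:sign} with $\rho=\ell T^2$. There are $O(m^2/T)$ exceptional
positions. At each of them we evaluate all tests and store the answer. At the other
positions, the number of positive tests is the entry of one matrix of width at most
$T\rho^c=O(n^{O(1)})$. Preprocess this matrix by Proposition~\ref{prop:entry} with
$S=\ell$ and $\eta=1$. The total time is $\Ot(m^2+mn^{O(1)})$, and a query takes
$\Ot(\ell)$ time. For a range of at most $n$ vertices we use the least adequate $\ell$.

\emph{Long ranges.} Tabulate $\max_h a_{hk}$ for every $k$ and every range of at most
$n$ vertices, in time $O(mn^2)$. Cut a query range of $\ell>n$ vertices into
$O(\ell/n)$ pieces of at most $n$ vertices. Check $\pass_j$ on each piece in time
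$\Ot(n)$, and answer no if one fails. Otherwise all doors are non-empty, and over each
piece
\[
\max_h\lo_j(h)=\max_{k:\,c_{jk}<0}\frac{u_{jk}-\max_ha_{hk}}{c_{jk}},\qquad
\min_h\hi_j(h)=\min_{k:\,c_{jk}>0}\frac{u_{jk}-\max_ha_{hk}}{c_{jk}}.
\]
These two numbers take $O(n)$ time per piece. By \eqref{eq:pass}, it remains to check
that the first number of each piece is at most the second number of every later piece.
One scan does this. The total time is $\Ot(\ell)$.
\end{proof}

\begin{proposition}[Searching the critical values: $L_\infty$]\label{prop:crit}
There is a constant $C$ such that $\delta^*$ can be computed with $O(\log(mn))$
decisions and $\Ot(m^2+mn^C)$ further time.
\end{proposition}
\begin{proof}
One decision detects the case $\delta^*=\delta_0$, so assume $\delta^*>\delta_0$. Every
test is an affine function of $\delta$. Some non-constant test, for one of the two
directions of moves, vanishes at $\delta^*$. Otherwise the same moves would exist for a
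slightly smaller $\delta$, contrary to Lemma~\ref{lem:chain}.

In \eqref{eq:t1}, the coefficients of $a_{hk}$ and $a_{h'l}$ are positive, and that of
$\delta$ is non-positive. None of them depends on $h$ or $h'$. Hence the roots of the
non-constant tests for fixed $j,k,l$ have the form
\begin{equation}\label{eq:root}
\sigma a_{hk}+\sigma'a_{h'l}+\sigma'',\qquad\sigma,\sigma'>0,
\end{equation}
with $\sigma,\sigma',\sigma''$ computable in constant time. The roots of \eqref{eq:t2}
have this form too, with $l=k$, $h'=h$ and $\sigma=\sigma'=1/2$. We let $h,h'$ range
over all pairs of vertices, which only adds candidates.

Put $g=(2n)^4$, and let $m'$ be the least multiple of $g$ that exceeds $m$. For each
$k$, sort the numbers $a_{hk}$ into a list $\alpha^k$, and repeat its last member until
its length is $m'$. The values \eqref{eq:root} now form $P=O(mn^2)$ matrices of size
$m'\times m'$ with non-decreasing rows and columns.

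To apply Proposition~\ref{prop:blocks}, we need selection within blocks. For each
ordered pair $(k,l)$, cut $\alpha^k$ and $\alpha^l$ into pieces of length $g$, and let
$I$ and $J$ be the two sets of pieces. Associate with pieces $\beta\in I$ and
$\beta'\in J$ the $g^2$ lines $\lambda\mapsto\beta_e+\lambda\beta'_{e'}$, for
$e,e'\in[g]$. Apply Proposition~\ref{prop:lines} with $\eta=1/4$. These structures do
not depend on the segment $j$. Together they take time
\[
O(n^2)\cdot\Ot\big((m'/g)^2+m'g^{O(1)}\big)=\Ot(m^2+mn^{O(1)}).
\]

Exchanging $k$ and $l$ if necessary, assume $\sigma'\le\sigma$. The entries of a block
are then the values of its lines at $\lambda=\sigma'/\sigma\in(0,1]$, multiplied by
$\sigma$ and shifted by $\sigma''$. The $r$-th largest value is
$\tp_r(\lambda)-\tp_{r-1}(\lambda)$, so selection takes time $Q=\Ot(\sqrt g)$. Finally,
$PQm'/g=\Ot(mn^2m'/\sqrt g)=\Ot(m^2+mn^4)$.
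\end{proof}

\section{The Skorokhod Distance Algorithm}\label{sec:final}

\begin{theorem}\label{thm:main}
Let $x,y$ be polygonal traces in $\R^n$ with $m_x$ and $m_y$ segments, and let
$m=\max(m_x,m_y)$ and $m_0=\min(m_x,m_y)$. The exact value of $\sko_\chi(x,y)$ can be
computed deterministically on the real RAM within the following bounds.
\begin{enumerate}
\item[(a)] For $\chi\in\{L_2,L_\infty\}$ and an absolute constant $\gamma>0$, in time
\[\Ot\big(m^2+nm^{2-\gamma}\big).\]
\item[(b)] For $\chi\in\{L_1,L_2,L_\infty\}$, every fixed $\varepsilon>0$ and a constant
$\gamma_\varepsilon>0$, in time
\[\Ot\big(m_xm_y\,(n^\varepsilon+n/m_0^{\gamma_\varepsilon})\big).\]
\end{enumerate}
The same bounds hold for the continuous Fr\'echet distance between polygonal curves
in~$\R^n$.
\end{theorem}
\begin{proof}
We compute $\delta_0$ in time $O(n)$. Part (b) then follows from
Propositions~\ref{prop:param}, \ref{prop:Lone} and~\ref{prop:Ltwo}.

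For (a), subdivide segments of the shorter trace so that $m_0=m$. This does not change
the trace. The case $L_2$ follows from Propositions~\ref{prop:param}
and~\ref{prop:Ltwo}. For $L_\infty$, Propositions~\ref{prop:decide} and~\ref{prop:pass}
give a decision in time $\Ot(m^2+mn^C)$, including the preprocessing for that $\delta$.
By Proposition~\ref{prop:crit} the value takes the same time, for a suitable constant
$C$. This is $\Ot(m^2)$ if $n\le m^{1/C}$. If $n>m^{1/C}$, use (b) with
$\varepsilon=1/2$, and note that $\sqrt n\le n/m^{1/(2C)}$. So
$\gamma=\min(0.1,\ 1/(2C),\ \gamma_{1/2})$ suffices.
\end{proof}

\noindent\textbf{The Distance with Windows.}
Majumdar and Prabhu also consider a window, which permits only the cells with
$|i-j|\le W$. Assume $\max(1,|m_x-m_y|)\le W\le m$, and define the windowed distance by
Lemma~\ref{lem:chain} with chains confined to these cells. Cut each trace into stretches
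of $W$ segments. The moves along one stretch involve only $O(W)$ vertices of the other
trace. We therefore build the primitives separately for $O(m/W)$ instances, each padded
to size $\Theta(W)\times\Theta(W)$. The sweep of Proposition~\ref{prop:decide} visits
only the permitted cells, and the searches for the value run on all instances together.
The bounds become $\Ot(mW(1+n/W^\gamma))$ in (a) and
$\Ot(mW(n^\varepsilon+n/W^{\gamma_\varepsilon}))$ in (b).

\section{Conclusion}\label{sec:concl}

The exact Skorokhod distance does not require a pass over all $n$ coordinates in every
cell. When $n$ is at most a small power of $m$, the amortized cost of a cell is
polylogarithmic for $L_2$ and $L_\infty$, and $\Ot(n^\varepsilon)$ for $L_1$, where the
admissible power depends on $\varepsilon$.

Two questions remain. The first is whether the factor $n^\varepsilon$ can be removed for
$L_1$. Our $L_\infty$ argument uses the fact that the unit ball has few facets, which
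fails for $L_1$. The second is how large $\gamma$ can be. We have made no attempt to
optimize it.

\appendix
\section{Appendix}

\subsection{Entries of a Thin Product}

For matrices $X,Y$, a \emph{product} means a linear form in $X$ times a linear form in
$Y$. The next lemma is a form of Sch\"onhage's identity~\cite{Sch81}, as exploited
in~\cite{AV26}.

\begin{lemma}\label{lem:base}
Let $R\ge1$ and $N_0=R\,3^{R-1}$. Let $X$ be $N_0\times4$ and $Y$ be $4\times N_0$. There
are $(9/R)N_0^2$ \emph{shared} products, and one \emph{private} product for each entry of
$XY$, such that each entry is the sum of its private product and nine shared ones. The
forms have integer coefficients that depend only on $R$.
\end{lemma}
\begin{proof}
Index the rows of $X$ and the columns of $Y$ by $\mathbb Z_R\times\{0,1,2\}^{R-1}$. Write
a row as an array $x[a,b]$ and a column as an array $y[a,b]$, with $a,b\in\{1,2\}$.
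Extend them to $a,b\in\{0,1,2\}$ by
\[
x[a,0]=0,\quad x[0,b]=-x[1,b]-x[2,b],\qquad
y[0,b]=0,\quad y[a,0]=-y[a,1]-y[a,2].
\]
Then $\sum_ax[a,b]=0$, $\sum_by[a,b]=0$, and $\sum_{a,b}x[a,b]y[a,b]$ is the original
inner product $\langle x,y\rangle$.

Let $\alpha,\beta$ be words over $\{0,1,2\}$ with positions in $\mathbb Z_R$, and let
$\alpha_{-r}$ be $\alpha$ with position $r$ deleted. For $s\in\mathbb Z_R$, put
\[
U(\alpha,\beta)=\sum_r x_{(r,\alpha_{-r})}[\alpha_r,\beta_r],\qquad
V_s(\alpha,\beta)=\sum_r y_{(r+s,\beta_{-r})}[\alpha_r,\beta_r].
\]
The shared products are the $R\,9^R=(9/R)N_0^2$ products
$U(\alpha,\beta)V_s(\alpha,\beta)$.

Consider row $x=x_{(r,\alpha')}$ and column $y=y_{(r+s,\beta')}$. Obtain $\alpha,\beta$
from $\alpha',\beta'$ by inserting letters $a,b$ at position $r$. The terms of $U$ for
the other positions do not depend on $b$, and those of $V_s$ do not depend on $a$. So
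$U=x[a,b]+u_a$ and $V_s=y[a,b]+v_b$, for linear forms $u_a$ in $X$ and $v_b$ in $Y$. The
mixed terms cancel on summation:
\[
\sum_{a,b}(x[a,b]+u_a)(y[a,b]+v_b)=\langle x,y\rangle+\Big(\sum_au_a\Big)\Big(\sum_bv_b\Big).
\]
The private product is the negative of the last term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entry}]
Set
\[
R=9\cdot2^{10+\lceil10/\eta\rceil},\quad
h=\max\big(1,\lceil\tfrac{\eta}{10}\log_2S\rceil\big),\quad
\mu=10h,\quad B=2^\mu,\quad N=N_0^\mu.
\]
Then $N_0$ is a constant, $N=B^{O(1)}$, and $S^\eta\le B\le2^{10}S^\eta$. The first two
steps below adapt the data structure of~\cite{AV26}. The third is the recursion that
gives our trade-off.

\emph{Step 1: a tensor power.} Use the products of Lemma~\ref{lem:base} as letters,
naming each private product by its entry $e$. Let $\Gamma(e)$ consist of $e$ and its
nine shared letters. In terms of coefficients, the lemma says
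\[
\sum_{z\in\Gamma(e)}\varphi_z[i,k]\,\psi_z[k',j]=[e=(i,j)]\,[k=k'],
\]
where $\varphi_z,\psi_z$ are the two forms of the letter $z$. For a word $w$ of $\mu$
letters, let $\varphi_w$ and $\psi_w$ be the tensor products of the forms of its letters.
Multiply $\mu$ of the identities above. For an $N\times B^2$ matrix $X$ and a
$B^2\times N$ matrix $Y$, the entry at position $e=(e_1,\dots,e_\mu)$ is then
\[
(XY)[e]=\sum_{w\in\Gamma(e)}\Pi_w,\qquad
\Pi_w=\varphi_w(X)\psi_w(Y),\qquad\Gamma(e)=\Gamma(e_1)\times\dots\times\Gamma(e_\mu).
\]
By bilinearity this also holds when the entries of $X$ and $Y$ are vectors and each
product is an inner product.

\emph{Step 2: grouping the words.} Let $|w|$ be the number of shared letters in $w$. For
$|w|=h$, let $\Sigma_w$ be the sum of $\Pi_{w'}$ over the words $w'$ that agree with $w$
up to and including its last shared letter, and have $w'_a\in\Gamma(w_a)$ at every later
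position $a$. This definition does not refer to $e$.

A word $w'\in\Gamma(e)$ with $|w'|\ge h$ occurs in $\Sigma_w$ for exactly one
$w\in\Gamma(e)$ with $|w|=h$: keep the first $h$ shared letters of $w'$, and replace the
later ones by the corresponding letters of $e$. No other words occur in these sums. Hence
\begin{equation}\label{eq:split}
(XY)[e]=\sum_{w\in\Gamma(e),\ |w|<h}\Pi_w\ +\sum_{w\in\Gamma(e),\ |w|=h}\Sigma_w.
\end{equation}
The number of terms in \eqref{eq:split} is
\[
\sum_{a\le h}\binom{\mu}{a}9^a\le81^h\sum_{a}\binom{\mu}{a}9^{-a}
=\big(81\,(10/9)^{10}\big)^h\le233^h\le B.
\]
The number of all words with $|w|=h$ is
\[
\binom{\mu}{h}(9/R)^hN^2\le2^{-10h/\eta}N^2\le N^2/S.
\]

\emph{Step 3: recursion.} Pad with zeros so that the width is $D'=B^k\le BD$ with
$k\ge1$, and so that $|I|$ and $|J|$ are multiples of $N^k=(BD)^{O(1)}$. If $k=1$, store
the two factors and answer a query directly in time $O(B)$.

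Otherwise cut the rows and the columns into tiles of size $N$. Regard a vector of length
$D'$ as $B^2$ vectors of length $D'/B^2$, and apply \eqref{eq:split} to each pair of a
row tile and a column tile. The two kinds of terms are handled as follows.
\begin{itemize}
\item Fix $w$ with $|w|=h$. As a function of the pair of tiles, $\Sigma_w$ is an
$(|I|/N)\times(|J|/N)$ matrix of width at most $10^\mu D'$. We compute and store all its
entries by Coppersmith's algorithm, applied to square blocks of side $(10^\mu D')^{10}$.
There are at most $N^2/S$ such words, so the total time is
$\Ot\big(|I||J|/S+(|I|+|J|)(BD)^{O(1)}\big)$.
\item Fix a position $e$. As a function of the pair of tiles, the first sum in
\eqref{eq:split} is an $(|I|/N)\times(|J|/N)$ matrix of width
$B\cdot D'/B^2=B^{k-1}$, after padding. We preprocess these $N^2$ matrices recursively,
with the same $B$ and $N$.
\end{itemize}
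In both cases the factors are concatenations of vectors $\varphi_{w'}$ or $\psi_{w'}$ of
single tiles. They are computed directly, in time $(BD)^{O(1)}$ per tile.

The matrices at each depth of the recursion have $|I||J|$ entries in total. There are
$k=O(\log(BD))$ depths and at most $kN^{2k}=(BD)^{O(1)}$ matrices. This gives the
preprocessing bound; the padding affects only its second term. A query reads at most $B$
stored values and makes \emph{one} recursive query. So it takes $O(kB\mu)=\Ot(S^\eta)$
time.
\end{proof}

\subsection{Signs of a Matrix of Constant Width}

We use Megiddo's multidimensional search~\cite{Meg84}. For every $d$ there are constants
$a_d$ and $b_d>0$ with the following property. Suppose that we are given $N$ affine
functions on $\R^d$, and an oracle that returns the sign ($-$, $0$ or $+$) of any affine
function at an unknown point $z$. Then a deterministic algorithm finds the signs at $z$
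of at least $b_dN$ of the given functions, with at most $a_d$ oracle calls and $O(N)$
time.

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Consider one matrix $A[i,j]=\langle z_i,w_j\rangle$. For a row $i$, run the search with
$z=z_i$ on the functions $\langle\cdot,w_j\rangle$. Repeat it on the functions whose
signs are still unknown. After $O(\log\rho)$ repetitions, at most $|J|/\rho$ remain.

The computation depends on $i$ only through $O(\log\rho)$ oracle answers. Group the rows
by these answers into at most $\rho^c$ classes. Performing each search once for each
sequence of earlier answers takes $O(|J|\rho^c+|I|\log\rho)$ time, for a suitable $c$.
All rows of a class have the same unresolved columns, and the same signs in the other
columns. Declare the unresolved positions exceptional.

As left factor, take the $0/1$ matrix that assigns rows to classes. As right factor, take
the required bit for each class and column, or $0$ if it is unresolved. Do this for all
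$T$ matrices, and sort the union of their exceptional positions.
\end{proof}

\subsection{Sorting Entrywise}

\begin{lemma}\label{lem:sort}
For every $d$ and $\eta\in(0,1]$ there is a constant $C$ with the following property. Let
$A_1,\dots,A_K$ have width at most $d$, with $K\ge2$. At each position $(i,j)$, order
$[K]$ by decreasing $A_k[i,j]$, breaking ties by index. After
$\Ot\big(|I||J|/K^2+(|I|+|J|)K^C\big)$ preprocessing time, given $(i,j)$ and $r$, we can
find the $r$-th index and the sum of the first $r$ values in time $\Ot(K^\eta)$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:sign} to the differences $A_k-A_l$, with $\rho=K^5$. There
are at most $|I||J|/K^3$ exceptional positions. At each of them, sort the $K$ values and
store all answers. We also obtain matrices $C_{kl}$ of width $K^{O(1)}$ that indicate, at
every other position, whether $k$ precedes $l$. Put $C_{kk}=0$. Add a first index $0$ and
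a last index $K+1$, with $C_{0k}$ and $C_{k,K+1}$ all ones for $k\in[K]$.

Fix a balanced binary tree with leaves $[K]$, and identify each node with its set $Z$ of
leaves. For $0\le u\le K$, $1\le w\le K+1$, each node $Z$ and each $k\in[K]$, form
\begin{gather*}
N_{u,w,Z}=\sum_{k\in Z}C_{uk}\circ C_{kw},\qquad
V_{u,w,Z}=\sum_{k\in Z}\ \sum_{l,l'\in[K]}C_{ul}\circ C_{lk}\circ C_{kl'}\circ C_{l'w},\\
F_k=A_k+\sum_{l\in[K]}C_{lk}\circ A_l.
\end{gather*}
These are $O(K^3)$ matrices of width $K^{O(1)}$. Preprocess each by
Proposition~\ref{prop:entry}, with $S=K^5$ and exponent $\eta/5$. This meets the time
bound, and an entry then costs $\Ot(K^\eta)$.

Consider a query at a position that is not exceptional. We keep indices $u,w$ such that
the desired index lies strictly between them in the order, starting with $0$ and $K+1$.
Call the $s$ indices strictly between them \emph{candidates}. Suppose that candidate $k$
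has $\beta_k$ candidates before it and $\beta'_k=s-1-\beta_k$ after it. Then $N_{u,w,Z}$
counts the candidates in $Z$, and $V_{u,w,Z}$ is the sum of $\beta_k\beta_k'$ over them.
At the root, the ratio $V/N$ is $\binom s3/s=(s-1)(s-2)/6$.

Descend the tree, always choosing a child with $N>0$ whose ratio is at least that of its
parent. We arrive at a candidate $k$ with $\beta_k\beta'_k\ge(s-1)(s-2)/6$. Its rank is
$N_{0,k,[K]}+1$. If this is $r$, return $k$ and $F_k[i,j]$. Otherwise $s\ge2$, and we
replace $u$ or $w$ by $k$. Both $\beta_k$ and $\beta'_k$ are at least $(s-2)/6$, so at
most $s-1-(s-2)/6<5s/6$ candidates remain. A query therefore reads $O(\log^2K)$ entries.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
For $k<l$, let $\tau_{kl}[i,j]=(A_k[i,j]-A_l[i,j])/(w_{jl}-w_{jk})$ if the two slopes
differ, and $0$ otherwise. The denominator depends only on $j$, so $\tau_{kl}$ has width
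at most $4$. Together with the constant matrices $0$ and $1$, these form a family
$\mathcal T$ of $O(K^2)$ matrices. Let $\Lambda_{ij}$ be the sorted list of their entries
at $(i,j)$, with negative entries replaced by $0$ and entries above $1$ replaced by $1$.
No two lines change order strictly between consecutive members. So every $\tp_r^{ij}$ is
affine there. Lemma~\ref{lem:sort}, applied to $\mathcal T$ with exponent $\eta/2$, gives
access to $\Lambda_{ij}$ by rank.

For each $\tau\in\mathcal T$, apply Lemma~\ref{lem:sort} to the $K$ matrices with entries
$A_k[i,j]+\tau[i,j]w_{jk}$. They have width at most $6$. This gives
$\tp^{ij}_r(\tau[i,j])$ in time $\Ot(K^\eta)$. The $O(K^2)$ applications take
$\Ot\big(|I||J|+(|I|+|J|)K^{O(1)}\big)$ time in total.

Given $\lambda\in[0,1]$, use binary search to find $\tau,\tau'\in\mathcal T$ that are
consecutive at $(i,j)$ and satisfy $\tau[i,j]\le\lambda\le\tau'[i,j]$. Evaluate
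$\tp^{ij}_r$ at these two points, and interpolate if they differ.
\end{proof}

\end{document}
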